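\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sg}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Reinforcement Learning for Jump-Diffusions:\\
Short Proofs of the Convergence and Martingale Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

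\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two main theorems of \cite{GLZ} on
continuous-time reinforcement learning (RL) for jump-diffusions. The first says
that the value of a policy sampled on a time grid converges at first order to its
exploratory value. We reduce it to one estimate: a regular function with zero
average under the policy has expectation of the order of the mesh along the
sampled trajectory. The estimate is proved by enclosing the function between two
polynomials, and it replaces separate estimates for the drift, diffusion, jump and
reward terms. The second theorem is the martingale characterization of the value
function and the q-function, which we obtain by differentiating Dynkin's formula
at the initial time. Finally, an example shows that a uniformity condition used
tacitly in the original convergence proof cannot be omitted.
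\end{abstract}

\section{Introduction}

Continuous-time reinforcement learning (RL) works with two descriptions of a
randomized policy. The theory uses the exploratory state process of \cite{WZZ},
whose characteristics are averaged over the actions. An agent can only draw
actions at finitely many times and hold them in between, and so observes a
different process, called the grid sample state process. Two questions follow. Do
the two processes earn nearly the same reward? Can the value function of the first
be identified from trajectories of the second?

For diffusions, these questions are answered by \cite{JOZ} and by \cite{JZ,JZe},
respectively. \cite{GLZ}, henceforth GLZ, answer both when the state has
controlled jumps. Their Theorem~5 bounds the difference between the two values by
a multiple of the mesh. Their Theorem~3 characterizes the value function and the
q-function by a martingale condition in which the jumps do not appear, and this is
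why algorithms designed for diffusions remain valid.\footnote{Numbers refer to the
revised version of GLZ, in which the convergence theorem is in Appendix~B.} We
prove both theorems from It\^o's formula and three textbook facts about
martingales.

Our main simplification concerns convergence. GLZ split the one-step error into
six terms. Five are referred to \cite{JOZ}, and the sixth is handled by
differentiating the jump integral and expanding it with It\^o's formula. The
running reward produces three more terms and two more expansions. We observe that
only two functions have to be estimated: the generator applied to a solution of
the backward equation, and the running reward minus its policy average. Both are
\emph{centered}, meaning that their policy average is zero, so their expectations
vanish at every sampling time. Between sampling times, Taylor's inequality
encloses each function between two polynomials, for which the required estimate is
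immediate. One short lemma thus takes the place of all nine terms.

The supporting arguments also become shorter. The moment bounds come from a
nonnegative supermartingale, without Kunita's inequality or Gronwall's lemma. For
the martingale theorem, GLZ use a contradiction argument with exit times, a
Feynman--Kac lemma proved separately for finite and infinite jump activity, and a
policy improvement theorem. We replace the first by a derivative at the initial
time, and the other two by a single identity.

We relate our arguments to four lines of earlier work.
(1) The use of the backward equation to study weak errors is classical; see
\cite{TT} and, with jumps, \cite{PT}. We share this starting point with \cite{JOZ}
and GLZ. Isolating a one-step estimate is also familiar for Euler schemes
\citep{MZ}, as is reducing it to moments by a Taylor expansion \citep{Mil}. What
we add is the formulation for centered functions of state and action, and its
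proof by enclosing polynomials with random coefficients.
(2) \cite{BT} prove a limit theorem for grid sampling with jumps, without a rate.
\cite{PZZ} obtain a nearly linear rate from density estimates, assuming
uncontrolled elliptic noise and no jumps. Apart from GLZ, we know of no proof of
the first-order rate with controlled jumps.
(3) Reducing the martingale theorem to a martingale of finite variation is due to
\cite{JZ}. Differentiation at the initial time is used by \cite{BMY} for
deterministic policies in a Hawkes model. \cite{ABCP} allow nonsmooth value
functions by using backward SDEs, again with uncontrolled elliptic noise and no
jumps.
(4) Identity \eqref{eq:diff} below is a performance difference formula in the
sense of \cite{KL}; see \cite{ZTY} and \cite{HQZZ} for diffusions. Our moment
bounds adapt the Lyapunov method of \cite{Kh} to sampled actions.

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:q} states the
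martingale characterization, Section~\ref{sec:conv} states the convergence
theorem, and Section~\ref{sec:end} concludes. The proofs are in
Appendix~\ref{app:proofs} and the example is in Appendix~\ref{app:example}.

\section{Problem Formulation and Preliminaries}\label{sec:setup}

The state space is $\R^d$, the action space is $\cA\subseteq\R^n$, and the horizon
is $T$. A function $F(t,x,a)$ has \emph{polynomial growth} if
$|F|\le C(1+|x|+|a|)^p$ for some $C$ and $p$, which we call its growth constants.
The letters $C$ and $p$ may change from line to line but never depend on the time
grid.

\subsection{Controlled jump-diffusions}

Let $W$ be a Brownian motion, and let $N_1,\dots,N_\ell$ be Poisson random
measures with L\'evy measures $\nu_1,\dots,\nu_\ell$ on $\R$, all independent. To
avoid sums, we regard them as one Poisson random measure $N$ with intensity
$ds\,\nu(dz)$, where $z$ ranges over $\ell$ disjoint copies of $\R$. With
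$\widetilde N$ the compensated measure, the state equation is
\begin{equation}\label{eq:sde}
dX_s=b(s,X_{s-},a_s)\,ds+\sigma(s,X_{s-},a_s)\,dW_s
+\int\gamma(s,X_{s-},a_s,z)\,\widetilde N(ds,dz).
\end{equation}
The running reward is $r(t,x,a)$, the terminal reward is $h(x)$, the discount rate
is $\beta\ge0$, and the temperature is $\theta>0$. The following assumption is in
force throughout.

\begin{assumption}\label{as:basic}
The functions $b,\sigma,\gamma,r,h$ are continuous, $r$ and $h$ have polynomial
growth, and for every $p\ge1$,
\begin{equation}\label{eq:growth}
|b|^p+|\sigma|^p+\int|\gamma|^p\,\nu(dz)\le C_p(1+|x|+|a|)^p .
\end{equation}
\end{assumption}

\subsection{Grid sample and exploratory state processes}

A policy $\bpi(a|t,x)$ is a measurable family of probability densities on $\cA$.
We write
\[
\av{F}_{\bpi}(t,x)=\int_{\cA}F(t,x,a)\,\bpi(a|t,x)\,da,
\]
and call $F$ \emph{centered} if $\av{F}_{\bpi}=0$. Let $\bPi$ be the class of
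admissible policies of GLZ. We use only three properties of $\bpi\in\bPi$: each
$\bpi(\cdot|t,x)$ has support $\cA$, the function $\av{|\log\bpi|}_{\bpi}$ has
polynomial growth, and
\begin{equation}\label{eq:policy}
\av{|a|^p}_{\bpi}(t,x)\le C_p(1+|x|^p)\quad\text{for every }p\ge1.
\end{equation}
By \eqref{eq:policy}, averaging preserves polynomial growth. Let $G^{\bpi}$ be a
measurable map such that $G^{\bpi}(t,x,U)$ has law $\bpi(\cdot|t,x)$ when $U$ is
uniform on $[0,1]^n$.

Fix $(t,x)$ and a grid $\Sg=\{t=t_0<\dots<t_m=T\}$ with mesh $|\Sg|$. Let
$U_1,U_2,\dots$ be independent uniform vectors, independent of $(W,N)$. The
\emph{grid sample state process} $X$ is the strong solution of \eqref{eq:sde} with
$X_t=x$ and
\[
a_s=A_i:=G^{\bpi}(t_i,X_{t_i},U_{i+1}),\qquad s\in(t_i,t_{i+1}].
\]
The filtration $\cG$ is the right-continuous augmented one generated by $W$, $N$
and the sampling variables, with $U_{i+1}$ revealed at $t_i$. Thus $A_i$ is
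$\cG_{t_i}$-measurable. Since $U_{i+1}$ is independent of $X_{t_i}$,
\begin{equation}\label{eq:sample}
\E F(t_i,X_{t_i},A_i)=\E\av{F}_{\bpi}(t_i,X_{t_i})
\end{equation}
whenever the random variable on the left is nonnegative or integrable.

The \emph{exploratory state process} starts from $\tilde X_t=x$ and solves
\begin{align*}
d\tilde X_s={}&\av{b}_{\bpi}(s,\tilde X_{s-})\,ds
+\av{\sigma\sigma^\top}_{\bpi}^{1/2}(s,\tilde X_{s-})\,dW'_s\\
&+\int\gamma\big(s,\tilde X_{s-},G^{\bpi}(s,\tilde X_{s-},\xi),z\big)\,
\widetilde N'(ds,dz,d\xi).
\end{align*}
Here $W'$ is a Brownian motion and $N'$ is a Poisson random measure with intensity
$ds\,\nu(dz)\,d\xi$, $\xi\in[0,1]^n$. Put $g=r-\theta\log\bpi$ and
$\tilde g=\av{g}_{\bpi}$. The value function of $\bpi$ is
\begin{equation}\label{eq:J}
J(t,x;\bpi)=\E\Big[\int_t^Te^{-\beta(s-t)}\tilde g(s,\tilde X_s)\,ds
+e^{-\beta(T-t)}h(\tilde X_T)\Big].
\end{equation}

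\begin{remark}
The statements of both theorems presuppose that $X$ and $\tilde X$ exist. To
construct them, GLZ impose further Lipschitz and continuity conditions (their
Assumption~1(ii), Definition~1(ii) and Assumption~2). Our proofs apply to any
c\`adl\`ag solutions. They do not use those conditions, uniqueness, or the Markov
property.
\end{remark}

\subsection{Moment bounds and Dynkin's formula}

Let $\cD$ consist of the functions
$u\in C^{1,2}([0,T)\times\R^d)\cap C([0,T]\times\R^d)$ such that $u$ and
$\partial_xu$ have polynomial growth. Set
$R_u(t,x,v)=u(t,x+v)-u(t,x)-v\cdot\partial_xu(t,x)$. Whenever $\partial_xu$ has
polynomial growth, the mean value theorem gives
\begin{equation}\label{eq:mvt}
|u(t,x+v)-u(t,x)|+|R_u(t,x,v)|\le C|v|(1+|x|+|v|)^p .
\end{equation}
For $u\in\cD$ we may therefore define the following functions of $(t,x,a)$, $t<T$:
\begin{align*}
\cL u&=\partial_tu+b\cdot\partial_xu
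+\tfrac12\operatorname{tr}(\sigma\sigma^\top\partial_x^2u)
+\int R_u(t,x,\gamma)\,\nu(dz),\\
\Gamma u&=|\sigma^\top\partial_xu|^2+\int|u(t,x+\gamma)-u(t,x)|^2\,\nu(dz).
\end{align*}
It\^o's formula \citep[Chapter~4]{App} says that, for $\lambda\ge0$,
\begin{equation}\label{eq:ito}
\begin{aligned}
M_s&=e^{-\lambda s}u(s,X_s)
-\int_t^se^{-\lambda\tau}(\cL u-\lambda u)(\tau,X_\tau,a_\tau)\,d\tau,\\
\tilde M_s&=e^{-\lambda s}u(s,\tilde X_s)
-\int_t^se^{-\lambda\tau}\av{\cL u-\lambda u}_{\bpi}(\tau,\tilde X_\tau)\,d\tau
\end{aligned}
\end{equation}
are locally square-integrable martingales on $[t,T)$, and on $[t,T]$ if $u$ is
smooth up to $T$. Their predictable quadratic variations have densities
$e^{-2\lambda s}\Gamma u(s,X_s,a_s)$ and
$e^{-2\lambda s}\av{\Gamma u}_{\bpi}(s,\tilde X_s)$, respectively. We also use
three standard facts.
\begin{enumerate}[(F1)]
\item A nonnegative local supermartingale with integrable initial value is a
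supermartingale.
\item A locally square-integrable martingale with deterministic initial value,
whose predictable quadratic variation has bounded expectation, is a martingale and
converges almost surely and in $L^2$.
\item A continuous martingale of finite variation is constant.
\end{enumerate}

\begin{lemma}\label{lem:mom}
For every $p\ge1$ there is a constant $C_p$, independent of $(t,x)$ and $\Sg$,
such that $\E[|X_s|^p+|a_s|^p+|\tilde X_s|^p]\le C_p(1+|x|^p)$ for all
$s\in(t,T]$.
\end{lemma}

\begin{lemma}\label{lem:dynkin}
For $u\in\cD$, the processes \eqref{eq:ito} are square-integrable martingales on
$[t,T]$, the integrals up to $T$ being understood as improper integrals. The same
holds with $T$ replaced, here and in the definition of $\cD$, by any earlier
horizon.
\end{lemma}

The next fact is needed only in Section~\ref{sec:q}. GLZ use it without proof.

\begin{lemma}\label{lem:cont}
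For $u\in\cD$, the function $\cL u$ is continuous on $[0,T)\times\R^d\times\cA$.
\end{lemma}

\section{q-Learning Theory}\label{sec:q}

\subsection{q-function and a comparison identity}

For $u\in\cD$ put $q^u=r+\cL u-\beta u$. The q-function $q(\cdot\,;\bpi)$ of a
policy is $q^u$ with $u=J(\cdot\,;\bpi)$. As $u$ is differentiable only before
$T$, an equality between $q^u$ and a continuous function is meant for $t<T$, and
it defines $q^u$ at $T$ by continuity.

Let $u\in\cD$ satisfy $u(T,\cdot)=h$, and let $\bpi\in\bPi$.
Lemma~\ref{lem:dynkin} with $\lambda=\beta$ gives $\E\tilde M_T=\tilde M_t$. This
says that $u(t,x)$ is given by \eqref{eq:J} with $\av{r-q^u}_{\bpi}$ in place of
$\tilde g$. Subtracting, we get
\begin{equation}\label{eq:diff}
J(t,x;\bpi)-u(t,x)=\E\int_t^Te^{-\beta(s-t)}
\av{q^u-\theta\log\bpi}_{\bpi}(s,\tilde X_s)\,ds .
\end{equation}

\subsection{Martingale characterization}

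Let $\hat J\in\cD$, and let $\hat q$ be continuous on $[0,T]\times\R^d\times\cA$.
We say that $(\hat J,\hat q)$ satisfies the \emph{martingale condition under}
$\bpi'\in\bPi$ if, for every $(t,x)$ and every grid of $[t,T]$,
\begin{equation}\label{eq:mart}
e^{-\beta s}\hat J(s,X_s)
+\int_t^se^{-\beta\tau}(r-\hat q)(\tau,X_\tau,a_\tau)\,d\tau,\qquad s\in[t,T],
\end{equation}
is a $\cG$-martingale when the actions are sampled from $\bpi'$.

\begin{proposition}\label{prop:q}
For any $\bpi'\in\bPi$, the martingale condition under $\bpi'$ holds if and only
if $\hat q=q^{\hat J}$.
\end{proposition}

\begin{theorem}[GLZ, Theorem 3]\label{thm:mart}
Let $\bpi,\bpi'\in\bPi$, let $\hat J\in\cD$, and let $\hat q$ be continuous, with
\begin{equation}\label{eq:constraint}
\hat J(T,\cdot)=h,\qquad \av{\hat q-\theta\log\bpi}_{\bpi}=0 .
\end{equation}
Then $(\hat J,\hat q)=(J(\cdot\,;\bpi),q(\cdot\,;\bpi))$ if and only if the
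martingale condition holds under $\bpi'$. If it holds and also
$\bpi=e^{\hat q/\theta}/\int_{\cA}e^{\hat q/\theta}da$, then $\bpi$ is optimal in
$\bPi$ and $\hat J$ is the optimal value function.
\end{theorem}

The choice $\bpi'=\bpi$ gives part (i) of the theorem in GLZ, on on-policy
learning. For general $\bpi'$, the two implications are its off-policy parts (ii)
and (iii).

\begin{remark}
GLZ state two companion results. Parts (i)--(iii) of their Theorem~2 are
Proposition~\ref{prop:q} with $\hat J=J(\cdot\,;\bpi)$. Their Theorem~4 follows
from Proposition~\ref{prop:q} and Theorem~\ref{thm:mart} with
$\bpi=e^{\hat q/\theta}$, under the proviso of their Lemma~5 that the Gibbs policy
is admissible.
\end{remark}

\section{Convergence of Value Functions}\label{sec:conv}

Fix $\bpi\in\bPi$ and start both processes from $(0,x)$. The value earned on the
grid is
\[
J^{\Sg}(0,x;\bpi)=\E\Big[\int_0^Te^{-\beta t}g(t,X_t,a_t)\,dt
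+e^{-\beta T}h(X_T)\Big].
\]
Let $C^k_{\rm pol}$ be the class of functions of $(t,x)$, or of $(t,x,a)$, whose
derivatives $\partial_t^i\partial_x^j$ with $2i+|j|\le k$ are continuous and have
polynomial growth. The following is Assumption~3 of GLZ, without its uniqueness
requirement.

\begin{assumption}\label{as:conv}
The following conditions hold.
\begin{enumerate}[(i)]
\item $b,\sigma\sigma^\top\in C^2_{\rm pol}$.
\item For $t\in(0,T]$ and $f\in\{h,\tilde g(t,\cdot)\}$, the equation
\begin{equation}\label{eq:pide}
\av{\cL\phi}_{\bpi}=0\ \text{ on }[0,t)\times\R^d,\qquad\phi(t,\cdot)=f,
\end{equation}
has a solution $\phi\in C^4_{\rm pol}([0,t]\times\R^d)$, with growth constants
independent of $t$.
\item $\gamma$ is differentiable in $t$ and twice differentiable in $x$, and for
every $p\ge2$ the following integral has polynomial growth:
\[
\int(1+|\gamma|^p)\big(|\partial_t\gamma|+|\partial_x\gamma|
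+|\partial_x\gamma|^2+|\partial_x^2\gamma|\big)\,\nu(dz).
\]
\item $g,\tilde g\in C^2_{\rm pol}$.
\end{enumerate}
\end{assumption}

\begin{remark}
We have written out two conventions on which the proof in GLZ relies. The
integrals in (iii) are taken with absolute values, as the proof of their Lemma~7
requires. The constants in (ii) are uniform in $t$, as required when they apply
one bound at all grid times. Appendix~\ref{app:example} shows that the theorem is
false without this uniformity.
\end{remark}

\begin{theorem}[GLZ, Theorem 5]\label{thm:conv}
Under Assumptions~\ref{as:basic} and~\ref{as:conv}, for each $x$ there is a
constant $C$ such that, for every grid $\Sg$ of $[0,T]$,
\[
|J^{\Sg}(0,x;\bpi)-J(0,x;\bpi)|\le C|\Sg| .
\]
\end{theorem}

Equation \eqref{eq:pide} says that $\cL\phi$ is centered, and $g-\tilde g$ is
centered by definition. The only smoothness that we need of these two functions is
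a Taylor inequality.

\begin{definition}\label{def:reg}
A Borel function $F$ on $[0,t]\times\R^d\times\cA$ of polynomial growth is
\emph{regular} if there are a Borel $\R^d$-valued function $F'$ of polynomial
growth, a constant $K$ and an integer $k\ge0$ such that
\begin{equation}\label{eq:reg}
\begin{aligned}
&|F(s,y,a)-F(\tau,x,a)-F'(\tau,x,a)\cdot(y-x)|\\
&\qquad\le K\big(1+|x|^2+|y|^2+|a|^2\big)^k\big(s-\tau+|y-x|^2\big)
\end{aligned}
\end{equation}
for all $0\le\tau\le s\le t$, $x,y\in\R^d$ and $a\in\cA$.
\end{definition}

\begin{lemma}[centered functions]\label{lem:key}
If $F$ is regular on $[0,t]$ and centered on $[0,t)$, then
\[
|\E F(s,X_s,a_s)|\le C|\Sg|\qquad\text{for all }s\in(0,t].
\]
The constant $C$ depends on $F$ and $t$ only through the constants in
Definition~\ref{def:reg}.
\end{lemma}

\begin{lemma}\label{lem:reg}
Every function in $C^2_{\rm pol}$ is regular. Under Assumption~\ref{as:conv}(i)
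and (iii), $\cL\phi$ is regular for every $\phi\in C^4_{\rm pol}$, with constants
that depend on $\phi$ only through the growth constants of $\phi$ and its
derivatives.
\end{lemma}

\section{Conclusions}\label{sec:end}

Both theorems come from writing Dynkin's formula once for the sampled process and
once for the exploratory process. The martingale condition determines the
integrand in the first formula, and the second then identifies the value function.
The two formulas differ by an average over the action, and Lemma~\ref{lem:key}
shows that taking this average costs $O(|\Sg|)$. As in GLZ, the smoothness of the
solutions of \eqref{eq:pide} is a hypothesis. It would be useful to know the sharp
rate for policies that are only Lipschitz in the state. By
Appendix~\ref{app:example}, that rate can be lower than one.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:mom}]
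By Jensen's inequality it suffices to treat $p=2k$ with $k\ge1$ an integer. Let
$V(x)=(1+|x|^2)^k$. Taylor's formula gives
$|R_V(x,v)|\le C|v|^2(1+|x|+|v|)^{2k-2}$. So by \eqref{eq:growth} and
\eqref{eq:policy} there is $c>0$ with
\[
\cL V\le c\,(V+|a|^{2k}),\qquad \av{|a|^{2k}}_{\bpi}\le cV .
\]
By \eqref{eq:ito} and (F1), $e^{-c(1+c)s}V(\tilde X_s)$ is a supermartingale,
which gives the bound for $\tilde X$.

Suppose inductively that $v_i=\E V(X_{t_i})$ is finite. Then
$\E|A_i|^{2k}\le cv_i$ by \eqref{eq:sample}. Again by \eqref{eq:ito} and (F1),
$e^{-cs}(V(X_s)+|A_i|^{2k})$ is a supermartingale on $[t_i,t_{i+1}]$. For $s$ in
this interval, Bernoulli's inequality then yields
\[
\E V(X_s)\le\big[1+(1+c)(e^{c(s-t_i)}-1)\big]v_i\le e^{c(1+c)(s-t_i)}v_i .
\]
Iterating gives $\E V(X_s)\le e^{c(1+c)T}V(x)$, and the bound for the actions
follows from $\E|A_i|^{2k}\le cv_i$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:dynkin}]
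By \eqref{eq:mvt} and \eqref{eq:growth}, $\Gamma u$ has polynomial growth, and so
does $\av{\Gamma u}_{\bpi}$. By Lemma~\ref{lem:mom} and (F2), $M$ and $\tilde M$
are martingales on $[t,T)$ that converge almost surely and in $L^2$ as
$s\uparrow T$. Since $u$ is continuous and almost surely neither state process
jumps at the fixed time $T$, the improper integrals exist and the limits are $M_T$
and $\tilde M_T$. The argument is the same for an earlier horizon.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cont}]
Only the jump integral needs attention. Let $(t,x,a)$ range over a compact subset
of $[0,T)\times\R^d\times\cA$. There $|R_u|\le C(|v|^2+|v|^p)$ for some $p\ge2$,
by Taylor's formula for $|v|\le1$ and by \eqref{eq:mvt} for $|v|>1$. Choose
continuous functions $\chi_j:\R^d\to[0,1]$, compactly supported away from $0$ and
equal to $1$ on $\{1/j\le|v|\le j\}$. Then
$|R_u|(1-\chi_j)\le Cj^{-1}(|v|+|v|^{p+1})$. By \eqref{eq:growth}, the jump
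integral is the uniform limit of $\int R_u(t,x,\gamma)\chi_j(\gamma)\,\nu(dz)$.

Each of these integrals is continuous by bounded convergence, because its
integrand vanishes outside a fixed set of finite $\nu$-measure. Indeed, on a copy
of $\R$ with infinite mass, \eqref{eq:growth} and continuity force $\gamma=0$ at
$z=0$. Uniform continuity then gives $\chi_j(\gamma)=0$ for $z$ in a fixed
neighborhood of $0$, outside which a L\'evy measure is finite.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:q}]
If $\hat q=q^{\hat J}$, then \eqref{eq:mart} is the martingale $M$ of
Lemma~\ref{lem:dynkin} with $u=\hat J$ and $\lambda=\beta$. Conversely, suppose
that \eqref{eq:mart} is a martingale. Subtracting $M$, we see that
\[
\int_t^se^{-\beta\tau}(q^{\hat J}-\hat q)(\tau,X_\tau,a_\tau)\,d\tau,
\qquad s\in[t,T),
\]
is a martingale, and it vanishes by (F3). Take the right derivative at $s=t$. By
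Lemma~\ref{lem:cont} and the right-continuity of $X$, we obtain
$(q^{\hat J}-\hat q)(t,x,A_0)=0$ almost surely. The law of $A_0$ has support
$\cA$, so the continuous function $(q^{\hat J}-\hat q)(t,x,\cdot)$ is zero on
$\cA$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:mart}]
By Proposition~\ref{prop:q}, the martingale condition means $\hat q=q^{\hat J}$.
This holds by definition for the value function and the q-function. Conversely, if
it holds, then \eqref{eq:diff} and \eqref{eq:constraint} give
$\hat J=J(\cdot\,;\bpi)$, and hence $\hat q=q(\cdot\,;\bpi)$.

Under the last hypothesis, $\hat q-\theta\log\bpi$ does not depend on $a$. Being
centered, it is zero. For any $\bpi''\in\bPi$, the inequality $\log y\le y-1$
gives
\[
\av{q^{\hat J}-\theta\log\bpi''}_{\bpi''}
=\theta\av{\log(\bpi/\bpi'')}_{\bpi''}\le0 .
\]
Applying \eqref{eq:diff} to $\bpi''$ yields
$J(\cdot\,;\bpi'')\le\hat J=J(\cdot\,;\bpi)$.
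\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:key}]
Let $s\in(t_i,t_{i+1}]$. If $u$ is a monomial in time and state, then $\cL u$ has
polynomial growth. So for $\cG_{t_i}$-measurable $\eta\in L^2$,
Lemmas~\ref{lem:mom} and~\ref{lem:dynkin} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mono}
\Big|\E\big[\eta\big(u(s,X_s)-u(t_i,X_{t_i})\big)\big]\Big|
=\Big|\int_{t_i}^s\E\big[\eta\,\cL u(\tau,X_\tau,a_\tau)\big]\,d\tau\Big|
\le C_u\|\eta\|_{L^2}|\Sg| .
\end{equation}
Put $(\tau,x,a)=(t_i,X_{t_i},A_i)$ in \eqref{eq:reg}. The term $F'\cdot(y-x)$ and
the right-hand side become polynomials $P_1(s,y)$ and $P_2(s,y)$, of degree at
most $2k+2$, that vanish at $(t_i,X_{t_i})$. Their coefficients are
$\cG_{t_i}$-measurable and, by Lemma~\ref{lem:mom}, bounded in $L^2$ uniformly in
$i$ and $\Sg$. Summing \eqref{eq:mono} over the monomials gives
$|\E P_j(s,X_s)|\le C|\Sg|$ for $j=1,2$. Finally, $\E F(t_i,X_{t_i},A_i)=0$ by
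\eqref{eq:sample}. Hence \eqref{eq:reg} with $y=X_s$ yields
\[
|\E F(s,X_s,A_i)|\le|\E P_1(s,X_s)|+\E P_2(s,X_s)\le C|\Sg| .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:reg}]
If $F$ is differentiable in time and twice differentiable in the state, then with
$F'=\partial_xF$ the left-hand side of \eqref{eq:reg} is at most
\begin{equation}\label{eq:taylor}
\int_\tau^s|\partial_tF(\rho,y,a)|\,d\rho
+|y-x|^2\int_0^1|\partial_x^2F(\tau,x+\rho(y-x),a)|\,d\rho .
\end{equation}
This proves the first claim. It also covers the local part of $\cL\phi$, which
lies in $C^2_{\rm pol}$ by the product rule.

Sums of regular functions are regular, so it remains to treat $\int F_z\,\nu(dz)$,
where $F_z(t,x,a)=R_\phi(t,x,\gamma(t,x,a,z))$. Write
$[F]=|F|+|\partial_tF|+|\partial_xF|+|\partial_x^2F|$. We have
\begin{equation}\label{eq:chain}
[F_z]\le C(1+|x|+|\gamma|)^p\big([\gamma]+|\partial_x\gamma|^2\big).
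\end{equation}
Indeed, the chain rule produces two kinds of terms. Those in which $\gamma$ is not
differentiated equal $R_\psi(t,x,\gamma)$ with
$\psi\in\{\phi,\partial_t\phi,\partial_x\phi,\partial_x^2\phi\}$, and
\eqref{eq:mvt} applies to them. Every other term is a derivative of $R_\phi$, of
polynomial growth in $(x,\gamma)$, multiplied by $\partial_t\gamma$,
$\partial_x\gamma$, $\partial_x\gamma\otimes\partial_x\gamma$ or
$\partial_x^2\gamma$.

By \eqref{eq:chain}, \eqref{eq:growth} and Assumption~\ref{as:conv}(iii),
$\int[F_z]\,\nu(dz)$ has polynomial growth. Apply \eqref{eq:taylor} to $F_z$ and
integrate in $z$. Tonelli's theorem gives \eqref{eq:reg} with
$F'=\int\partial_xF_z\,\nu(dz)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:conv}]
Let $t\in(0,T]$ and $f\in\{h,\tilde g(t,\cdot)\}$, and let $\phi$ solve
\eqref{eq:pide}. Apply Lemma~\ref{lem:dynkin} on $[0,t]$ with $u=\phi$ and
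$\lambda=0$. The martingale $\tilde M$ gives $\E f(\tilde X_t)=\phi(0,x)$, and
then $M$ gives
\[
\E f(X_t)-\E f(\tilde X_t)=\int_0^t\E\,\cL\phi(s,X_s,a_s)\,ds .
\]
The functions $\cL\phi$ and $g-\tilde g$ are centered, and by Lemma~\ref{lem:reg}
they are regular with constants independent of $t$. Lemma~\ref{lem:key} therefore
gives, uniformly in $t$,
\begin{align*}
\E g(t,X_t,a_t)&=\E\tilde g(t,X_t)+O(|\Sg|)=\E\tilde g(t,\tilde X_t)+O(|\Sg|),\\
\E h(X_T)&=\E h(\tilde X_T)+O(|\Sg|).
\end{align*}
Integrate the first line against $e^{-\beta t}dt$ and add $e^{-\beta T}$ times the
second.
\end{proof}

\section{Necessity of uniform growth constants}\label{app:example}

We show that Theorem~\ref{thm:conv} fails if the growth constants in
Assumption~\ref{as:conv}(ii) may depend on $t$. The proofs above do not use this
example.

Take $T=1$, $d=2$, $\cA=\R^2$ and $b(t,x,a)=a$, with $\sigma$, $\gamma$, $h$ and
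$\beta$ all zero. Let $\bpi(\cdot|t,x)$ be Gaussian with identity covariance and
mean $(\mu(t,x_2),0)$, where
\[
\mu(t,y)=\sqrt{y^2+(1-t)^8},
\]
and let $r=(1-t)x_1+\theta\log\bpi$. Since $\mu$ is continuous and $1$-Lipschitz
in $y$, the policy is admissible and Assumptions~1 and~2 of GLZ hold. We have
$g=\tilde g=(1-t)x_1$, so Assumption~\ref{as:conv}(i), (iii) and (iv) hold.

Equation \eqref{eq:pide} reads $\partial_s\phi+\mu(s,x_2)\partial_{x_1}\phi=0$.
Its unique solution is $0$ for $f=h$, and for $f=\tilde g(t,\cdot)$ it is
\[
\phi(s,x)=(1-t)\Big(x_1+\int_s^t\mu(\tau,x_2)\,d\tau\Big).
\]
For $t<1$ this lies in $C^4_{\rm pol}([0,t]\times\R^2)$, because
$\mu\ge(1-t)^4>0$ there. For $t=1$ it is zero. Thus every hypothesis other than
uniformity is satisfied.

Start from $x=0$ and use the uniform grid of mesh $\delta$. The second coordinate
of $\tilde X$ stays at $0$. The second coordinate $Y_i$ of $X_{t_i}$ is Gaussian
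with mean $0$ and variance $t_i\delta$. By Fubini's theorem,
\[
J^{\Sg}(0,0;\bpi)-J(0,0;\bpi)=\frac12\sum_i\int_{t_i}^{t_{i+1}}(1-s)^2
\big[\E\mu(t_i,Y_i)-(1-s)^4\big]\,ds .
\]
The bracket is nonnegative. If $\delta$ is small and $1-s\le\delta^{1/8}/2$, then
$t_i\ge1/2$ and the bracket is at least
\[
\E|Y_i|-(1-s)^4\ge\sqrt{\delta/\pi}-\sqrt\delta/16\ge\sqrt\delta/2 .
\]
Integrating over these $s$ shows that the difference of the values is at least
$\delta^{7/8}/96$, which is not $O(\delta)$.

\end{document}
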